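# The Parametric Hitchcock Problem with a Fixed Number of Sinks and Comparable Supplies Has $O(n^2)$ Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the solution of a Hitchcock transportation problem with $n$ supply points and $k$ sinks changes when the costs depend on a parameter. Let $k$ be fixed, and let the ratio of the largest supply to the smallest be bounded. For costs linear in the parameter, counting the edge directions of the polytope gives $O(n^k)$ breakpoints. We prove that there are only $O(n^2)$. The bound becomes $O(n^{2+\epsilon})$ for polynomial costs of fixed degree, and $O(n^{3p+1+\epsilon})$ for costs linear in $p$ parameters. The hidden constants depend on $k$, but the exponents do not. The same bounds hold for indivisible supplies of bounded integer size. Without a restriction on the supplies, the exponent must grow linearly in $k$.

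## 1 Introduction

Suppose that $n$ files are kept on $k$ devices, and that the cost of reading a file from a device depends on a parameter $t$. The parameter may be the time of day, or the weight given to a second criterion. How often must the best allocation be revised as $t$ varies? For each $t$ we have a Hitchcock transportation problem:

$$\text{Minimize}\quad \sum_{a=1}^k\sum_{j=1}^n \alpha_{a,j}(t)\,y_{a,j} \tag{1}$$

subject to

$$\sum_{j=1}^n y_{a,j}=\lambda_a\quad(a=1,\dots,k), \tag{2}$$

$$\sum_{a=1}^k y_{a,j}=\omega_j\quad(j=1,\dots,n),\qquad y\ge 0. \tag{3}$$

We call $a$ a *sink*, $j$ a *point*, and $\omega_j$ its *weight*. We assume that the problem is feasible, that $k\ge2$, and that the demands are positive. We scale the weights so that $\omega_j\ge1$, and put $W=\sum_j\omega_j$. Following Tokuyama and Nakano [11], the problem is *$c$-grain* if also $\omega_j\le c$ for all $j$. In that case $W\le cn$.

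We also treat an *integer version*. Here $\omega_j=1$ and $y_{a,j}\in\{0,1\}$, and (2) is replaced by

$$A\Big(\sum_j y_{1,j},\dots,\sum_j y_{k,j}\Big)^T=\lambda \tag{4}$$

for a fixed integer matrix $A$ and an arbitrary vector $\lambda$. Our bounds in terms of $n$ and $W$ remain valid if some pairs $(a,j)$ are forbidden. The integer version therefore covers indivisible files of bounded integer size, with one sink for each pair of a device and a size. It also covers $n$-fold integer programs with fixed blocks and variables in a fixed range, with one sink for each possible value of a brick.

Tokuyama and Nakano [11] solve a single Hitchcock problem in $O(k^2n\log^2n)$ time, so $k$ does not enter the exponent of $n$. The known bounds for the parametric problem behave differently. The standard argument counts the edge directions of the feasible polytope [10, 14]. It gives $O(n^k)$ breakpoints for linear costs, and $O(n^{kp})$ regions for $p$ parameters. For $n$-fold integer programs, the resulting exponent depends on the Graver complexity of the matrix [3]. We know of no earlier bound with an exponent independent of $k$; see [9] for a survey.

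The two extreme cases are classical. For $k=2$ and unit weights, the question concerns a single level in an arrangement of $n$ lines. Dey [4] gives the upper bound $O(n^{4/3})$, and Tóth [12] the lower bound $ne^{\Omega(\sqrt{\log n})}$. For polynomial costs of degree $m$, Chan [2] gives $O(n^{2-1/(2m)})$. For $k=n$, the number of breakpoints can be $n^{\Omega(\log n)}$ [1, 8].

In this paper, we remove $k$ from the exponent. For fixed $k$, or fixed $A$ in the integer version, we prove the following bounds.

* For linear costs there are $O(nW)$ breakpoints, which is $O(cn^2)$ in the $c$-grain case.
* For polynomial costs of fixed degree, the solution changes $O((nW)^{1+\epsilon})$ times.
* For costs linear in $p$ parameters, the optimal value has $O(n^{2p}W^{p+1+\epsilon})$ linear pieces.

It follows that a concave function of $d$ linear criteria can be minimized in time polynomial in $W$ and the input length, with an exponent that depends only on $d$. We also show that $\Omega(W)$ breakpoints can occur with $W=\Theta(n^{k/2-1})$ for even $k\ge4$. Thus some condition on the weights is necessary.

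Our constants grow very rapidly with $k$, so the results say nothing about the case $k=n$. We do not know whether the exponent 2 is optimal for large fixed $k$.

Throughout, a *constant* may depend on $k$, $A$, the degree $m$, $p$ and $\epsilon$. It never depends on $n$, the weights, $\lambda$ or the costs. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm.

## 2 Geometric interpretation

As in [11], regard $j$ as the point $(\alpha_{1,j}(t),\dots,\alpha_{k,j}(t))$ of $R^k$. A *splitter* $G$ divides $R^k$ into $k$ regions, where the $a$-th region consists of the $v$ for which $v_a-G_a$ is smallest. A solution of (2) and (3) is optimal exactly when, for some $G$, every point sends its weight only to regions containing it. Such a $G$ is a *$\lambda$-splitter*. In our problem the points move, and the splitter must follow them. This section shows that nearby solutions differ only in a few points near the boundaries of the regions.

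Let $P$ be the convex hull of the feasible solutions. A *move* $(j,a,b)$, with $a\ne b$, is the vector that takes one unit from $y_{a,j}$ and adds it to $y_{b,j}$. It is *available* at $y$ if $y_{a,j}>0$. Its cost is

$$\delta_j^{ab}(t)=\alpha_{b,j}(t)-\alpha_{a,j}(t).$$

An *exchange* is a nonempty sum of at most $g$ moves of distinct points that preserves (2), or (4) in the integer version. Here $g\ge2$ is the constant of the next lemma. An exchange is available if all of its moves are. The lemma is the usual sign-compatible decomposition [6].

**Lemma 1.** *There is a constant $g$ such that, for any vertices $y,y'$ of $P$, we can write $y'-y=\sum_v\mu(v)v$ with exchanges $v$ and multipliers $\mu(v)>0$ satisfying the following.*

1. *Each $v$ is available at $y$, and $-v$ is available at $y'$.*
2. *$\sum_v\mu(v)\ge\|y-y'\|/(2g)$.*
3. *For any set $E$ of entries, the exchanges that decrease an entry of $E$ have total multiplier at most $\sum_{(a,j)\in E}y_{a,j}$. Those that increase one have total multiplier at most $\sum_{(a,j)\in E}y'_{a,j}$.*

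**Proof.** In the transportation problem, decompose the circulation $y'-y$ into simple cycles that agree with it in sign. Each cycle visits at most $k$ points.

In the integer version, $y'-y$ is a sum of moves of distinct points. Partition these moves into minimal sets preserving (4). If we count the moves of such a set by their pair $(a,b)$, we get a minimal nonzero nonnegative integer solution of a homogeneous system that depends only on $A$. By Dickson's lemma there are finitely many such solutions.

In both cases no cancellation occurs in any entry, which gives the three claims. □

A *state* is a pair $x=(y,t)$ in which $y$ is the unique optimum at $t$. We write $x'=(y',t')$, and so on. An exchange available at $y$ is a feasible direction of $P$, so its cost at $t$ is positive. Applying this to $(i,a,b)+(j,b,a)$ gives the following.

**Lemma 2.** *Let $(y,t)$ be a state, and let $i\ne j$ and $a\ne b$. If $y_{a,i}>0$ and $y_{b,j}>0$, then $\delta_i^{ab}(t)>\delta_j^{ab}(t)$.*

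We call the functions $\delta_i^{ab}-\delta_j^{ab}$, for $i<j$ and $a<b$, the *comparisons*. Signs take values in $\{-,0,+\}$. We consider two kinds of finite families of states, and give each state a *clock* value $\chi(x)$.

* A *trajectory* is a sequence of states with increasing $t\in R$, in which consecutive solutions differ and the costs are polynomials of degree at most $m$, where $m\ge1$. In each step, the clock advances by $\omega_i+\omega_j$ for every comparison of points $i,j$ whose sign changes.
* A *cell family* is a set of states on which every comparison has a constant sign. Its clock is zero.

A point is *disturbed* between $x$ and $x'$ if one of its comparisons has different signs at the two states. The disturbed points have total weight at most $|\chi(x)-\chi(x')|$. Distances and diameters within a family refer to

$$\rho(x,x')=\|y-y'\|+|\chi(x)-\chi(x')|.$$

For a subset $Z$ of a family, let $S_Z(j)$ be the set of sinks $a$ such that $y_{a,j}>0$ in some state of $Z$. The point $j$ is *active* if $|S_Z(j)|\ge2$. The entries of the other points are constant on $Z$.

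**Lemma 3.** *Let $Z$ have diameter at most $D$. Apart from at most $k^2$ exceptional points, the active points have total weight at most $k^2D$.*

**Proof.** Fix $x\in Z$. For $a\ne b$, let $J$ be the set of points $j$ with $y_{a,j}>0$ and $b\in S_Z(j)$. If $J$ is nonempty, declare exceptional a point $j^*\in J$ that maximizes $\delta_j^{ab}(t)$. Choose $x'\in Z$ with $y'_{b,j^*}>0$.

By Lemma 2, every other $i\in J$ either has $y'_{a,i}=0$ or is disturbed between $x$ and $x'$. Hence

$$\sum_{i\in J-\{j^*\}}y_{a,i}\le\rho(x,x')\le D.$$

Every positive entry of $y$ that belongs to an active, nonexceptional point occurs in one of these sums. □

Weights are at least 1, and a vertex of $P$ is determined by its support. We therefore obtain the following.

**Corollary 4.** *A set of diameter at most 1 contains $O(1)$ different solutions.*

**Lemma 5.** *For each constant $\eta>0$, a set $Z$ of diameter at most $D$ can be partitioned into $O(1)$ sets of diameter at most $\eta D$.*

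**Proof.** Put $\theta=\eta/(10k^2)$. First split $Z$ into $O(1)$ parts, on each of which the clock varies by at most $\theta D$. Consider one part, and fix a state $x_0$ in it.

Call an active point *heavy* if it is exceptional or has weight above $\theta D$, and *light* otherwise. By Lemma 3 there are $O(1)$ heavy points. Each of their entries varies by at most $D$. Thus we can divide the part into $O(1)$ classes, within which the heavy points contribute at most $\theta D$ to any distance.

For each ordered pair $a\ne b$, sort the light points by increasing $\delta_j^{ab}(t_0)$. Cut this list into $O(1)$ consecutive groups of weight at most $2\theta D$. For each state, record the last group that contains a point $j$ with $y_{b,j}>0$, or record that there is none. Refine the classes by these records.

Let $x,x'$ belong to one class, and let $i$ be a light point on which they differ. There are $a\ne b$ with $y_{a,i}>0$ and $y'_{b,i}>0$. In the list for $(a,b)$, the point $i$ lies in the recorded group or before it.

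Suppose it lies before it. The recorded group contains a point $j$ with $y_{b,j}>0$. We have $\delta_i^{ab}(t_0)\le\delta_j^{ab}(t_0)$, whereas $\delta_i^{ab}(t)>\delta_j^{ab}(t)$ by Lemma 2. So $i$ is disturbed between $x_0$ and $x$.

The light points on which $x$ and $x'$ differ therefore weigh at most $(2k^2+1)\theta D$. Consequently $\rho(x,x')\le(4k^2+4)\theta D\le\eta D$. □

## 3 Proxy method

Let the costs be polynomials of degree at most $m$, and let $t$ range over an interval $T$. Let $X$ be the number of times that comparisons pass from positive to negative or back in $T$, where a comparison of points $i,j$ is counted with weight $\omega_i+\omega_j$. Clearly $X\le mk^2nW$.

**Theorem 6.** *The interval $T$ can be divided into $O((W+X)^{1+\epsilon})$ intervals, on each of which one solution is optimal. If $m=1$, then $O(W+X)$ intervals suffice. In particular, a $c$-grain problem with linear costs has $O(cn^2)$ breakpoints.*

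The proof takes up this section. We look for a linear potential with bounded coefficients that increases in proportion to the distance travelled. To construct it, we replace each point by one of a constant number of proxies. We then replace the costs of the proxies by bounded numbers, keeping the signs of all short sums. This last step is in the spirit of Frank and Tardos [5].

First we show that a trajectory cannot retrace itself often. An *arc* is a set of consecutive states. Arcs are *nonoverlapping* if they have no step in common.

**Lemma 7.** *A trajectory has the following properties.*

1. *An arc of diameter at most 1 has $O(1)$ steps.*
2. *For constant $\eta>0$, a set of diameter at most $D$, where $D>0$, contains only $O(1)$ nonoverlapping arcs of diameter at least $\eta D$.*
3. *If $m=1$, an arc with ends $x,x''$ has diameter at most $4g\rho(x,x'')$.*

**Proof.** Take pairs of states $x_h,x'_h$, for $h=0,\dots,m$, from $m+1$ nonoverlapping arcs. We claim that

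$$\sum_{h=1}^m\big(\|y_h-y_0\|+\|y'_h-y'_0\|\big)\ge\frac{\|y_0-y'_0\|}{2g}. \tag{5}$$

Otherwise, apply Lemma 1 to $y'_0-y_0$. Some exchange $v$ is then available at every $y_h$, with $-v$ available at every $y'_h$. Its cost is positive at each $t_h$ and negative at each $t'_h$. This gives $m+1$ roots of a nonzero polynomial of degree at most $m$, which is impossible.

By (5), the same step from one solution to another occurs at most $m$ times. Together with Corollary 4, this proves claim 1.

For claim 2, at most $2/\eta$ of the arcs advance the clock by $\eta D/2$ or more. Each of the others contains states with $\|y-y'\|\ge\eta D/2$. Use Lemma 5 to partition the set into $O(1)$ parts of diameter at most $\eta D/(10gm)$. By (5), at most $m$ arcs can have their two states in the same ordered pair of parts.

For claim 3, let $x'$ lie between $x$ and $x''$. Suppose that $\|y-y''\|<\|y-y'\|/(2g)$. Then Lemma 1 gives an exchange whose cost is positive at $t$ and $t''$ but negative at $t'$. This is impossible for a linear function. Hence every solution of the arc is within $2g\|y-y''\|$ of $y$. Since the clock is monotone, the claim follows. □

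We now define the proxies. For a subset $Z$ of either kind of family, put

$$\mathcal S(Z)=\{S\ne\emptyset : S\subseteq S_Z(j)\text{ for some }j\}.$$

A *proxy system for $Z$* chooses, for each $S\in\mathcal S(Z)$, a point $j_S$ with $S\subseteq S_Z(j_S)$.

Let $Q$ be the set of pairs $(S,a)$ with $a\in S\subseteq\{1,\dots,k\}$. The cost vector $u(t)\in R^Q$ of the system is given by $u_{S,a}(t)=\alpha_{a,j_S}(t)$ for $S\in\mathcal S(Z)$, and is zero elsewhere.

A *pattern* is a sum of at most $g$ vectors of the form $e_{S,b}-e_{S,a}$ in $R^Q$. The *signature* of the system at $t$ is the list of signs of $\langle u(t),\pi\rangle$ over all patterns $\pi$. There are $O(1)$ patterns and $O(1)$ signatures. A vector $w\in R^Q$ *realizes* a signature if $\langle w,\pi\rangle\le-1$ for every pattern whose sign is negative. Every signature that occurs is realized by a multiple of $u(t)$.

Finally, define a linear map $z$, depending on $Z$, by

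$$z(y)_{S,a}=\sum_{j:\,S_Z(j)=S}y_{a,j}.$$

It satisfies $\|z(y)-z(y')\|\le\|y-y'\|$. The next lemma is the main step.

**Lemma 8.** *Let $x,x'\in Z$. Let $B\subseteq Z$ lie within distance $r$ of $x$, and suppose that $\mathcal S(B)=\mathcal S(Z)$. If $w$ realizes the signature at $t'$ of a proxy system for $B$, then*

$$\langle w,z(y')-z(y)\rangle\le-\frac{\|y-y'\|}{2g}+L(w)\big(r+|\chi(x)-\chi(x')|\big),$$

*where $L(w)=2^kk^2(1+2g\|w\|_\infty)$.*

**Proof.** Decompose $y'-y$ by Lemma 1. If a move $(j,a,b)$ occurs, then both $a$ and $b$ belong to $S=S_Z(j)$. Hence $z(v)$ is a pattern for every exchange $v$ of the decomposition. Call the move *bad* if

$$\delta_j^{ab}(t')<\delta_{j_S}^{ab}(t').$$

If $v$ has no bad move, then $\langle u(t'),z(v)\rangle$ is at most the cost of $v$ at $t'$. That cost is negative, because $-v$ is available at $y'$. Thus $\langle w,z(v)\rangle\le-1$.

To estimate the bad moves, fix $S,a,b$. The proxy $j_S$ uses the sink $b$ in some state $x''\in B$. Let $(j,a,b)$ be bad, with $S_Z(j)=S$. Then $j\ne j_S$. By Lemma 2, either $y''_{a,j}=0$, or $j$ is disturbed between $x''$ and $x'$. The sum of $y_{a,j}$ over these points $j$ is therefore at most

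$$\|y-y''\|+|\chi(x'')-\chi(x')|\le r+|\chi(x)-\chi(x')|.$$

There are at most $2^kk^2$ triples $(S,a,b)$. By claim 3 of Lemma 1, the exchanges with a bad move have total multiplier at most $2^kk^2$ times this bound. Each of them satisfies $\langle w,z(v)\rangle\le2g\|w\|_\infty$. Claim 2 of Lemma 1 completes the proof. □

To use Lemma 8 along a trajectory, we need proxies near the current state, and we need their signature to stay fixed. The following definition provides both.

For an arc $I$, let $\kappa(I)$ be the largest number of steps of $I$ in which the signature changes, taken over all proxy systems for $I$. Each $\langle u(t),\pi\rangle$ is a polynomial of degree at most $m$, so $\kappa(I)=O(1)$. The *rank* of $I$ is the pair

$$(|\mathcal S(I)|,\ \kappa(I)),$$

ordered lexicographically. There are only $O(1)$ possible ranks.

A subarc $B\subseteq I$ has rank at most that of $I$. Indeed, $\mathcal S(B)\subseteq\mathcal S(I)$, and if these are equal, every proxy system for $B$ is one for $I$. If $B$ has the same rank as $I$, a system attaining $\kappa(B)$ cannot change its signature in any step of $I$ outside $B$.

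We call $B$ a *block* of $I$ if it has the same rank as $I$ and diameter at least 1.

**Proposition 9.** *Let $I$ be an arc of diameter $D\ge1$. The diameters of any nonoverlapping blocks of $I$ sum to $O(D\log 2D)$. If $m=1$, they sum to $O(D)$.*

**Proof.** For each signature $\sigma$ that can occur, fix a realizing vector $w_\sigma$, independently of the instance. Let $L$ be the largest of the constants $L(w_\sigma)$. With $z$ defined by $Z=I$, put

$$\Phi_\sigma(x)=-\langle w_\sigma,z(y)\rangle+(L+1)\chi(x).$$

Each $\Phi_\sigma$ varies by $O(D)$ on $I$.

Number the blocks in order. Let block $h$ have diameter $r_h$ and last state $x_h$. This block has a proxy system whose signature is constant from $x_h$ to the end of $I$. Call that signature the *color* of the block. If block $h$ has color $\sigma$ and $h<l$, then Lemma 8 gives

$$\Phi_\sigma(x_l)-\Phi_\sigma(x_h)\ge\frac{\rho(x_h,x_l)}{2g}-Lr_h. \tag{6}$$

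*General degree.* Put $\Lambda=2g(2L+1)$. Fix a power of two $r\le D$, and consider the blocks with $r\le r_h<2r$. Those whose last state is within $\Lambda r$ of a given state lie in a set of diameter at most $(2\Lambda+4)r$. By Lemma 7 there are $O(1)$ of them.

We can therefore select a constant fraction of these blocks, all of one color $\sigma$, whose last states are pairwise more than $\Lambda r$ apart. By (6), $\Phi_\sigma$ increases by at least $r$ from each selected block to the next. So there are $O(D/r)$ blocks at this scale. Summing their diameters over all scales gives $O(D\log2D)$.

*Degree one.* Now put $\Lambda=2+16g^2L$. Let $E(h,l)$ be the diameter of the shortest arc containing blocks $h$ and $l$. Examine the blocks in order of increasing diameter. Mark block $h$ unless some already marked block $l$ has $E(h,l)\le\Lambda r_h$. Then:

* every block $h$ has a marked block $l$, possibly itself, with $E(h,l)\le\Lambda r_h$;
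* distinct marked blocks satisfy $E(h,l)>\Lambda\max(r_h,r_l)$.

For $h<l$, claim 3 of Lemma 7 gives $E(h,l)\le r_h+4g\rho(x_h,x_l)$. If both blocks are marked and have color $\sigma$, then (6) yields

$$\Phi_\sigma(x_l)-\Phi_\sigma(x_h)\ge\frac{E(h,l)-r_h}{8g^2}-Lr_h\ge\frac{E(h,l)}{16g^2}.$$

Thus the values $E(h,l)$, taken over successive marked blocks of one color, sum to $O(D)$.

A *run* consists of the blocks from one marked block to the next marked block, inclusive. We also include the run up to the first marked block and the run from the last one. A run starting at a marked block $h$ has diameter at most $E(h,l)$, where $l$ is the next marked block of the same color. Only $O(1)$ runs are not covered by this estimate, and each has diameter at most $D$. So the diameters of all runs sum to $O(D)$.

Consider a run of diameter $R$. Each of its blocks $h$ satisfies $E(h,l)\le\Lambda r_h$ for a marked end $l$ of the run. Hence its blocks with $r\le r_h<2r$ lie in at most two arcs of diameter at most $2\Lambda r$. By Lemma 7 there are $O(1)$ such blocks. Summing over the powers of two $r\le R$, we see that the diameters of the blocks in the run sum to $O(R)$. □

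**Proof of Theorem 6.** We first bound the number of steps of an arc $I$. Put $D=\max(1,\operatorname{diam}I)$, and let the rank of $I$ be the $s$-th smallest possible rank. We claim that $I$ has at most

$$C_sD(\log_2 2D)^s$$

steps for a constant $C_s$, and at most $C_sD$ steps if $m=1$.

We use induction on $s$. Starting from the first state, take the shortest subarc that is a block of $I$. Repeat from its last state for as long as possible.

If we delete the last state of one of these blocks, the remaining arc has smaller rank or diameter less than 1. The same is true of the arc left over at the end of $I$. The induction hypothesis applies in the first case, and claim 1 of Lemma 7 in the second. Since every block has diameter at least 1, Proposition 9 gives the claim.

It remains to remove the uniqueness assumption in the definition of a state. Cut $T$ at the roots of all nonzero comparisons, and of all nonzero differences between costs of vertices. In each resulting interval, choose an interior parameter and the lexicographically smallest optimal vertex. This vertex is optimal throughout the interval.

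A sufficiently small lexicographic perturbation of the constant terms of the costs makes each chosen vertex uniquely optimal at its parameter. Nonzero comparisons keep their signs at these parameters, and identically zero comparisons become constants. After deleting consecutive repetitions, we have a trajectory of diameter at most $2W+X$. The claim bounds its number of steps. □

Only finitely many parameter values are used in this proof. We can therefore enforce forbidden pairs by adding a sufficiently large constant to their costs, and the bounds in terms of $n$ and $W$ are unchanged. The same applies in the next section.

**Corollary 10.** *For the transportation problem with linear costs, there is a choice of $\lambda$-splitter $G(t)$ that is piecewise linear with $O(nW)$ pieces.*

**Proof.** Perturb $\lambda$ so that every vertex of $P$ is nondegenerate, and so slightly that every feasible basis is also feasible for the original $\lambda$. Theorem 6 then gives $O(nW)$ intervals, each with one optimal basis. The dual solution of a basis is linear in $t$, and its values at the sinks form a splitter. □

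## 4 Bounds for several parameters

In this section, each cost is an affine function of $t\in R^p$.

**Theorem 11.** *The optimal value has $O(n^{2p}W^{p+1+\epsilon})$ linear pieces. If the weights are bounded by a constant, this is $O(n^{3p+1+\epsilon})$.*

**Proof.** Choose a parameter in the interior of each piece, avoiding the zeros of the nonzero comparisons. Perturb the costs as before. We obtain states with pairwise different solutions. The comparisons define $O(n^2)$ hyperplanes, so these states fall into $O(n^{2p})$ cell families, each of diameter at most $2W$.

It suffices to show that a subset $Z$ of one such family, of diameter at most $D$ with $D\ge1$, has $O(D^{p+1+\epsilon})$ states. We use induction on $|\mathcal S(Z)|$, which is less than $2^k$.

Let $Z(x,r)$ be the closed ball of radius $r$ around $x$ in $Z$. Let $r(x)$ be the least $r\in\{1,2,4,\dots\}$ for which $\mathcal S(Z(x,r))=\mathcal S(Z)$. Then $r(x)<2D$. Put $Z_r=\{x:r(x)=r\}$.

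*Claim.* The set $Z_r$ is covered by $O((D/r)^{p+1})$ balls $Z(x,r/2)$ with $x\in Z_r$.

For each $x\in Z_r$, choose a proxy system for $Z(x,r)$. Let the *type* of $x$ be the set of signatures that this system takes as $t$ ranges over $R^p$. There are $O(1)$ types.

For each type that can occur, fix, independently of the instance, a $|Q|\times(p+1)$ matrix $M$ for which the vectors $M(1,t)^T$ have exactly these signatures. For each signature $\sigma$ in the type, fix $\xi_\sigma\in R^{p+1}$ such that $M\xi_\sigma$ realizes $\sigma$. Let $L$ bound all the constants $L(M\xi_\sigma)$, and put $\Lambda=2g(L+1)$.

Take a maximal subset of $Z_r$ whose states are pairwise more than $\Lambda r$ apart. Let $x,x'$ be two of them with the same type, and let $\sigma$ be the signature at $t'$ of the system chosen for $x$. Lemma 8 gives

$$\langle\xi_\sigma,\ M^Tz(y')-M^Tz(y)\rangle\le-\frac{\Lambda r}{2g}+Lr=-r.$$

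Thus $y\mapsto M^Tz(y)$ sends the selected states of one type to points of $R^{p+1}$ that are $\Omega(r)$ apart. These points lie in a ball of radius $O(D)$, so there are $O((D/r)^{p+1})$ of them.

The balls of radius $\Lambda r$ around the selected states cover $Z_r$. By Lemma 5, each splits into $O(1)$ parts of diameter at most $r/2$. This proves the claim.

If $r=1$, each ball in the claim has $O(1)$ states by Corollary 4. If $r\ge2$, each has a smaller family $\mathcal S$ than $Z$, and hence $O(r^{p+1+\epsilon})$ states by induction. Therefore

$$|Z|=O\Big(\sum_{r=1,2,4,\dots;\ r<2D}(D/r)^{p+1}r^{p+1+\epsilon}\Big)=O(D^{p+1+\epsilon}).\qquad\square$$

**Corollary 12.** *Let $d\ge2$ be fixed. A linear image of $P$ in $R^d$ has $O(n^{2d-2}W^{d+\epsilon})$ vertices, and $O(nW)$ vertices if $d=2$. For rational data, a concave function of $d$ linear forms, given by a comparison oracle, can be minimized over $P$ in time polynomial in $W$ and the input length. The exponent depends only on $d$.*

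**Proof.** Each vertex of the image is the unique minimizer of a linear form whose first coefficient is $1$ or $-1$. The counts follow from Theorems 6 and 11 with $p=d-1$.

A concave function attains its minimum at a vertex of the image, so it is enough to list these vertices. Maintain the convex hull of those found so far. Optimize in the outer normal direction of each facet, and in both directions of a basis of normals to the affine hull. Break ties lexicographically in $R^d$. Each round either finds a new vertex or shows that the list is complete.

If the image has $N$ vertices, this takes $N^{O(d)}$ operations and linear optimizations. Each optimization takes polynomial time with an absolute exponent, by [11] for the transportation problem and by [7] for the integer version. □

## 5 Lower bound for unrestricted weights

We finish by showing that the bound $O(nW)$ cannot be replaced by a bound in $n$ alone with an exponent independent of $k$. The construction is Zadeh's network [13], with each doubling replaced by a $q$-fold repetition.

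**Proposition 13.** *For all integers $h\ge1$ and $q\ge2$, there is a transportation problem with linear costs, $k=2h+2$ sinks and $n=2qh+2$ points, whose weights are integers with $W\le6q^h$, and which has at least $q^h$ breakpoints.*

**Proof.** We build networks $N_i$ with terminals $s_i,s'_i$. The maximum flow of $N_i$ is $q^i$, and its minimum cost, as a function of the flow value, has $q^i$ different slopes. The network $N_0$ is one arc of capacity 1 and cost 0.

To obtain $N_{i+1}$, choose $H$ larger than twice the sum of the arc costs in $N_i$. For $l=1,\dots,q$, add two arcs of capacity $q^i$ and cost $lH$:

* for odd $l$, the arcs $s_{i+1}\to s_i$ and $s'_i\to s'_{i+1}$;
* for even $l$, the arcs $s_{i+1}\to s'_i$ and $s_i\to s'_{i+1}$.

Successive shortest augmenting paths fill these pairs in the order $l=1,\dots,q$. The flow in $N_i$ rises from $0$ to $q^i$ when $l$ is odd, and returns to $0$ when $l$ is even. The slopes in phase $l$ are $2lH$ plus or minus the slopes of $N_i$. By the choice of $H$, all $q^{i+1}$ of them are different.

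Add to $N_h$ an arc $s'_h\to s_h$ of capacity $q^h$ and cost $-t$. The minimum cost of a circulation now has $q^h$ breakpoints.

Finally, make each node a sink, and each arc a point whose weight is its capacity. The point may send weight to the head of the arc at the cost of the arc, or to the tail at no cost. All other pairs receive a sufficiently large cost. The demand of a sink is the total capacity leaving it. This encodes the circulation problem, and

$$W=1+2\sum_{i=1}^hq^i+q^h\le6q^h.\qquad\square$$
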